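# ECM-algorithms with changing search directions that converge faster than EM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sexton and Swensen showed that an ECM-algorithm converges at the rate of EM if its search directions are orthogonal with respect to the complete data information. That rate is the largest fraction of missing information. We determine how much better ECM can do, near a nondegenerate maximum, when there are at least two CM-steps and the directions may be chosen freely at each iteration. For periodically repeated directions we find the infimum of the attainable rates. It is at most the geometric mean of the fractions of missing information. Directions computed from the information matrices at the current iterate give a rate no larger than the smallest fraction. An explicit criterion decides, apart from one boundary case, whether superlinear convergence is possible. It is possible, for instance, whenever one of the fractions is zero. In fixed dimension the periods we use are of the order of the reciprocal speed of EM, and this order cannot be reduced.

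*Keywords:* EM algorithm, ECM algorithm, missing information, rate of convergence, lower spectral radius.

## 1 Introduction

The EM-algorithm of Dempster, Laird and Rubin (1977) maximizes a likelihood with missing data by repeatedly maximizing an expected complete data log-likelihood, the $Q$-function. Near its limit the algorithm is governed by the fractions of missing information $0\le r_1\le\dots\le r_p<1$, and its rate is $r_p$. One poorly observed direction in the parameter space is therefore enough to make it slow. In the ECM-algorithm of Meng and Rubin (1993), the maximization of $Q$ is broken up into $S$ conditional maximizations, the CM-steps.

Meng (1994) derived the matrix rate of ECM and showed by an example that ECM can be faster than EM. Van Dyk and Meng (1997) studied the effect of reordering and regrouping a given set of CM-steps. Sexton and Swensen (1999, 2000) (hereafter SS) treated the search directions as something to be designed. They proved that directions which are orthogonal with respect to the complete data information give exactly the matrix rate of EM. The familiar general methods for going below that rate do more than conditionally maximize the given $Q$. They change the augmentation (Meng and van Dyk 1997), use conjugate gradient or quasi-Newton steps (Jamshidian and Jennrich 1993, Lange 1995), or maximize the observed likelihood over fixed or changing subspaces (Liu and Rubin 1994, He and Liu 2012).

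Here we keep the E-step, the $Q$-function, the number $S\ge2$ of CM-steps and their dimensions. We only let the search directions change between iterations. Under the regularity conditions of section 2 we prove the following local results.

1. The infimum of the rates of periodic ECM-algorithms is the $p$-th root of the infimum of the absolute determinants of ECM matrix rates. It is at most $(r_1\cdots r_p)^{1/p}$. So the rate of SS can be improved whenever the fractions are not all equal.
2. ECM can be made to converge superlinearly if an explicit number $\kappa$ exceeds one, and cannot if $\kappa<1$. The first case includes all problems with $r_1=0$.
3. For fixed $p$, periods of order $1/(1-r_p)$ suffice for these gains. They are necessary for any gain in speed by an unbounded factor.
4. A rule that needs no knowledge of the limit point has rate at most $r_1$. Its speed is within an explicit factor of the best that any rule can have.

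The mechanism is that non-orthogonal CM-steps can turn the error into any prescribed direction while the likelihood goes on increasing. The error can thus be moved to where the algorithm is fast.

Two ideas are borrowed. The best periodic rate is a lower spectral radius, and the device of evening out the singular values of a product $W$ by passing to $WGW$ is taken from Bochi and Morris (2015). They obtain determinant formulas after small perturbations of the set of matrices. We need the formula for the ECM matrices themselves, with a bound on the length of the product. The inequality with powers of cosines in Observation 5(a) is essentially the one behind the description of numerical ranges of products of projections by Jeong et al. (2023). The distinction between preselected and state-dependent choices is also known from switched linear systems, see Jungers and Mason (2017).

Section 2 fixes the notation and the assumptions. The results are proved in section 3 and illustrated in section 4. Section 5 makes a comparison with ECME, and section 6 discusses limitations.

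## 2 Background material

### 2.1 The EM and ECM algorithms

Let $\lambda\in\mathbb R^p$ be the parameter, and let $L_{OBS}$ and $L_{COM}$ be the observed and complete data log-likelihoods. Fix $S\ge2$ and positive integers $m_1,\dots,m_S$ with sum $p$.

A *scheme* is a list $d=(V_1,\dots,V_S)$ of subspaces with $\dim V_i=m_i$ and $V_1\oplus\dots\oplus V_S=\mathbb R^p$. The space $V_i$ is the span of the search vectors of the $i$-th CM-step. A list with these dimensions whose sum is not direct is a *degenerate scheme*. Degenerate schemes occur only in proofs. Together with the schemes they form a compact set, in which the schemes are dense.

One ECM iteration with the scheme $d$ consists of the following steps.

**E-step.** Form $Q(\lambda\mid\lambda^{(t)})=E(L_{COM}(\lambda)\mid Y_{OBS};\lambda^{(t)})$.

**CM-steps.** For $i=1,\dots,S$, let $\lambda^{(t+i/S)}$ maximize $Q(\cdot\mid\lambda^{(t)})$ over $\lambda^{(t+(i-1)/S)}+V_i$.

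EM instead maximizes over the whole space. An iteration never decreases $L_{OBS}$, whichever scheme is used (Meng and Rubin 1993).

Let $\lambda^*$ be an interior stationary point of $L_{OBS}$. Write $D^{ij}Q$ for $Q$ differentiated $i$ times in its first and $j$ times in its second argument, and put
$$I_{COM}(\lambda)=-D^{20}Q(\lambda\mid\lambda),\qquad I_{MIS}(\lambda)=D^{11}Q(\lambda\mid\lambda),\qquad I_{OBS}(\lambda)=I_{COM}(\lambda)-I_{MIS}(\lambda).$$
The argument is dropped when it is $\lambda^*$. We make three assumptions throughout.

* $Q$ is three times continuously differentiable near $(\lambda^*,\lambda^*)$, and differentiation under the integral sign is allowed. Then $DL_{OBS}(\lambda)=D^{10}Q(\lambda\mid\lambda)$ and $I_{OBS}(\lambda)=-D^2L_{OBS}(\lambda)$. Moreover $I_{MIS}(\lambda)$ is the conditional covariance matrix of the complete data score, so it is positive semidefinite.
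* $I_{OBS}$ is positive definite.
* Near $\lambda^*$, each CM-step returns the conditional maximizer that lies near $\lambda^*$. This is automatic if $Q$ is concave in its first argument.

### 2.2 The rate of convergence

Put $\langle x,y\rangle=x^TI_{COM}\,y$ and $|x|=\langle x,x\rangle^{1/2}$. Angles and orthogonality refer to this inner product unless otherwise stated. The matrices
$$R=I_{COM}^{-1}I_{MIS},\qquad A=I-R=I_{COM}^{-1}I_{OBS}$$
are self-adjoint. The eigenvalues $0\le r_1\le\dots\le r_p<1$ of $R$ are the fractions of missing information. EM has matrix rate $R$, rate $r_p$ and speed
$$s=1-r_p .$$
We also use the norm $\|x\|=(x^TI_{OBS}\,x)^{1/2}=\langle x,Ax\rangle^{1/2}$ and the corresponding operator norm.

Let $\Pi_i$ be the orthogonal projection onto $V_i^\perp$, and let $x_t=\lambda^{(t)}-\lambda^*$. An iteration with the scheme $d$ satisfies
$$x_{t+1}=J_dx_t+O(|x_t|^2),\qquad J_d=R+T_dA,\qquad T_d=\Pi_S\cdots\Pi_1 .\tag{1}$$
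This is the formula of Meng (1994), written for column vectors.

The remainder in (1) is uniform in $d$. To see this, note that
$$D^{10}Q(\lambda^*+y\mid\lambda^*+x)=-I_{COM}(y-Rx)+O(|x|^2+|y|^2).$$
Since $Q$ is uniformly strongly concave near $\lambda^*$, a CM-step from the error $y$ ends at an error $y'=O(|x|+|y|)$. The gradient at $y'$ annihilates $V_i$, and $y'-y\in V_i$. Hence $y'-Rx=\Pi_i(y-Rx)+O(|x|^2+|y|^2)$, with constants that do not depend on $V_i$. Starting from $y=x$ and applying this $S$ times gives (1).

If the $V_i$ are mutually orthogonal, then $T_d=0$ and $J_d=R$. This is the main result of SS.

A *cycle* of length $N$ is a list of schemes $d_1,\dots,d_N$ that is used over and over again. Its matrix rate and its rate per iteration are
$$W=J_{d_N}\cdots J_{d_1},\qquad r=\rho(W)^{1/N},$$
where $\rho$ is the spectral radius. Its speed is $1-r$. For $N=1$ these are the usual definitions. If $r<1$, then (1) gives $\limsup\|x_t\|^{1/t}\le r$ for all starting points near $\lambda^*$. If $W=0$, then $\|x_{(k+1)N}\|=O(\|x_{kN}\|^2)$, and we say that the cycle *converges quadratically*.

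## 3 Main result

We begin with four observations on the matrices $J_d$. The first shows that all of them are contractions in the same norm.

**Observation 1** *For every scheme $d$ and every $x$, with $\Delta=x-J_dx$,*
$$\|x\|^2-\|J_dx\|^2\ \ge\ \langle\Delta,R\Delta\rangle+\frac1S|\Delta|^2 .\tag{2}$$
*In particular $\|J_d\|\le1$.*

*Proof:* Let $z_0=Ax$ and $z_i=\Pi_iz_{i-1}$, so that $z_0-z_S=\Delta$. By Pythagoras and Cauchy–Schwarz,
$$2\langle Ax,\Delta\rangle-|\Delta|^2=|z_0|^2-|z_S|^2=\sum_{i=1}^S|z_{i-1}-z_i|^2\ge\frac1S|\Delta|^2 .$$
The left side of (2) equals $2\langle Ax,\Delta\rangle-|\Delta|^2+\langle\Delta,R\Delta\rangle$. ∎

**Observation 2** *If $\langle w,w-z\rangle<0$, there is a scheme $d$ with $T_dz=w$.*

*Proof:* Take a two-dimensional subspace $E$ containing $z$ and $w$. The hypothesis says that $w$ is an interior point of the disc in $E$ with diameter $[0,z]$. The line in $E$ through $w$ and perpendicular to $w$ therefore meets the boundary circle at a point $y\ne w$, and $y$ is not a multiple of $w$. The projection of $z$ onto the span of $y$ is $y$. The projection of $y$ onto the span of $w$ is $w$.

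Choose nonzero $u_1,u_2\in E$ with $u_1\perp y$ and $u_2\perp w$. They are linearly independent. Split $E^\perp$ into mutually orthogonal subspaces $F_1,\dots,F_S$ of dimensions $m_1-1,\,m_2-1,\,m_3,\dots,m_S$, and put
$$V_1=\operatorname{span}(u_1)+F_1,\qquad V_2=\operatorname{span}(u_2)+F_2,\qquad V_i=F_i\quad(i\ge3).\tag{3}$$
Then $\Pi_1z=y$ and $\Pi_2y=w$, and the remaining projections fix $w$. ∎

The scheme (3) departs from the orthogonality condition of SS in only one pair of search vectors. This is enough to control the direction of the error completely.

**Observation 3** *For any nonzero $x$ and $y$ there is a product $G$ of at most $15/s$ matrices $J_d$ such that $Gx$ is a nonzero multiple of $y$.*

*Proof:* We may assume $|x|=|y|=1$ and $\langle x,y\rangle\ge0$. For a unit vector $u$ put $q(u)=\langle u,Au\rangle\in[s,1]$. Suppose first that the angle $\gamma$ between $x$ and $y$ satisfies
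$$\gamma\le\frac s4,\qquad\text{and that}\qquad\Big|\frac1{q(x)}-\frac1{q(y)}\Big|\le\frac14 .\tag{4}$$
Write $q=q(x)$. Then $q(y)\le4q/3$, so $q(y)-q\le q\,q(y)/4\le q^2/3$. It follows that
$$\langle y,Ax\rangle\le\frac{q+q(y)}2\le q+\frac{q^2}6 .$$
Also $2(1-\cos\gamma)\le\gamma^2\le q^2/16$. With $h=1-q/2$ we get
$$\langle hy-Rx,\,hy-x\rangle=(1-h)^2+2h(1-\cos\gamma)+h\langle y,Ax\rangle-q\le q^2\Big(\frac14+\frac1{16}-\frac12+\frac16\Big)<0 .$$
Observation 2, applied to $z=Ax$ and $w=hy-Rx$, gives a scheme with $J_dx=hy$.

In general, join $x$ to $y$ by a great circle arc of length at most $\pi/2$. Along the arc, $q$ is a constant plus a sinusoid of period $\pi$, so it has at most two monotone pieces. The total variation of $1/q$ is thus at most $2(1/s-1)$. Give each subarc the weight
$$\frac{\text{length}}{s}+\text{variation of }\frac1q .$$
The total weight is at most $(\pi/2+2)/s-2$. So the arc can be cut into at most $(2\pi+8)/s<15/s$ subarcs of weight at most $1/4$. The endpoints of each subarc satisfy (4), and one iteration takes us across it. ∎

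For a matrix $W$, let $\sigma_1\ge\dots\ge\sigma_p$ be its singular values with respect to $\|\cdot\|$. Put $\omega_k(W)=\sigma_1\cdots\sigma_k$ and $\omega_0(W)=1$. Then $\omega_k(W)$ is the norm of the exterior power $\wedge^kW$.

**Observation 4** *For every $W$ there is a product $G$ of at most $15/s$ matrices $J_d$ such that $\omega_p(WGW)\le\omega_p(W)^2$ and*
$$\omega_k(WGW)\le\omega_{k-1}(W)\,\omega_{k+1}(W),\qquad k=1,\dots,p-1 .\tag{5}$$

*Proof:* Use coordinates in which $\|\cdot\|$ is the Euclidean norm, and let $W=U\Sigma V^T$ be a singular value decomposition. By Observation 3, choose $G$ that maps the first column of $U$ to a multiple of the last column of $V$. By Observation 1 the matrix $H=V^TGU$ has norm at most one. This gives the claim about $\omega_p$.

The first $p-1$ entries of the first column of $H$ vanish. So for $k\le p-1$ the leading $k\times k$ minor of $H$ is zero, and
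$$\wedge^kH=\begin{pmatrix}0&b^T\\ c&B\end{pmatrix},\qquad\|\wedge^kH\|\le1 .$$
The diagonal matrix $\wedge^k\Sigma$ has first entry $\alpha=\sigma_1\cdots\sigma_k$. Its other entries are at most $\beta=\sigma_1\cdots\sigma_{k-1}\sigma_{k+1}\le\alpha$. It is therefore the product of $Z=\operatorname{diag}(\alpha,\beta,\dots,\beta)$ and a diagonal contraction. Consequently
$$\omega_k(WGW)\le\|Z(\wedge^kH)Z\|=\Big\|\beta^2\wedge^kH+\beta(\alpha-\beta)\begin{pmatrix}0&b^T\\ c&0\end{pmatrix}\Big\|\le\alpha\beta ,$$
because $b$ and $c$ have length at most one. Finally, $\alpha\beta=\omega_{k-1}(W)\,\omega_{k+1}(W)$. ∎

We can now determine how fast a cycle can be. Put $a_+=\max(a,0)$ and
$$r_{CYC}=\inf_d|\det J_d|^{1/p}.$$

**Proposition 1**

*(i) The infimum of the rates of all cycles is $r_{CYC}$. More precisely, for every scheme $d$ and every $\eta\in(0,1)$ there is a cycle with*
$$r\le|\det J_d|^{(1-\eta)/p},\qquad N\le K(p,\eta)/s,$$
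*where $K(p,\eta)$ depends only on $p$ and $\eta$.*

*(ii) If $J_d$ is singular for some scheme $d$, there is a quadratically convergent cycle of length at most $16p/s$.*

*(iii) We have $r_{CYC}\le(r_1\cdots r_p)^{1/p}$. If $r_1<r_p$, then*
$$r_{CYC}^{\,p}\le r_2\cdots r_{p-1}\Big(r_1r_p-\frac{(r_p-r_1)^2}{8(r_1+r_p-2r_1r_p)}\Big)_+ ,\tag{6}$$
*with equality when $p=2$.*

*Proof:* We start with (ii). Put $W_1=J_d$, which has rank at most $p-1$. If $W_k\ne0$, Observation 3 gives a product $G$ that maps a nonzero vector in the range of $W_k$ into the kernel of $J_d$. Then $W_{k+1}=J_dGW_k$ has smaller rank than $W_k$. We reach the zero matrix with at most $p+15(p-1)/s\le16p/s$ factors.

Next we prove (i). Every cycle satisfies $\rho(W)\ge|\det W|^{1/p}\ge r_{CYC}^N$, so no rate is below $r_{CYC}$.

For the converse let $\theta=|\det J_d|^{1/p}\le1$. By (ii) we may assume $\theta>0$. Put $W_0=J_d^{\,n}$, where $n$ is chosen below. Put $W_{j+1}=W_jG_jW_j$, with $G_j$ given by Observation 4. Let
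$$c=\cos\frac\pi p,\qquad b_k=\frac{\sin(k\pi/p)}{\sin(\pi/p)} .$$
Then $b_0=b_p=0$. For $1\le k\le p-1$ we have $b_k\ge1$ and $b_{k-1}+b_{k+1}=2cb_k$. We claim that
$$\omega_k(W_j)\le\theta^{\,n2^j(k-pc^jb_k)},\qquad k=0,\dots,p,\tag{7}$$
where $c^0=1$.

For $j=0$ there is equality in (7) at $k=0$ and $k=p$. For the other $k$ the exponent is negative, while $\omega_k(W_0)\le1$. The step from $j$ to $j+1$ follows from Observation 4 and the recursion for $b_k$. This proves (7).

Let $j$ be the least positive integer with $pc^j\le\eta/2$, and take $n=\lceil30/(\eta s)\rceil$. The number $N$ of factors in $W_j$ is at most $2^j(n+15/s)$. Hence
$$\frac{n2^j}N\ge1-\frac\eta2,\qquad N\le\frac{46\cdot2^j}{\eta s}.$$
By (7) with $k=1$,
$$\rho(W_j)^{1/N}\le\|W_j\|^{1/N}\le\theta^{(1-\eta/2)^2}\le\theta^{1-\eta}.$$
Since $j$ depends only on $p$ and $\eta$, this proves (i).

The first bound in (iii) comes from an orthogonal scheme, for which $J_d=R$. For (6), use the schemes (3) with $E$ spanned by orthonormal eigenvectors of $R$ for $r_1$ and $r_p$. Both $E$ and $E^\perp$ are invariant under $J_d$, and $J_d=R$ on $E^\perp$. This accounts for the factor $r_2\cdots r_{p-1}$.

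In the eigenvector coordinates of $E$, let $e_1=(\cos\alpha,\sin\alpha)^T$ and $e_2=(\cos\beta,\sin\beta)^T$ be perpendicular to $u_1$ and $u_2$. Put $g=\cos(\alpha-\beta)$. On $E$ we have $J_d=R+g\,e_2e_1^TA$, with determinant
$$r_1r_p+g\,e_1^TA\operatorname{adj}(R)\,e_2=r_1r_p+\frac{g^2}2(r_1+r_p-2r_1r_p)+\frac g2(r_p-r_1)\cos(\alpha+\beta).$$
Here $g\in(-1,1)$ and $\alpha+\beta$ can be chosen independently. The minimum is attained at
$$\cos(\alpha+\beta)=-1,\qquad g=\frac{r_p-r_1}{2(r_1+r_p-2r_1r_p)}\le\frac12 ,$$
and it is the expression inside the brackets in (6). If this minimum is negative, the determinant also takes the value zero, since it equals $r_1r_p\ge0$ at $g=0$. When $p=2$ every scheme has the form (3), so (6) is then an equality. ∎

For fixed $p$ and $r_1$, the speed of EM tends to zero as $r_p\to1$, while $1-r_{CYC}\ge1-r_1^{1/p}$. The gain over the construction of SS is therefore unbounded, even with two parameters.

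SS also gave a large sample version of their result, and Proposition 1 has one too. The matrix $J_d$ is a continuous function of $(I_{COM},I_{OBS})$, and it is unchanged when both are divided by the sample size. Suppose that the divided matrices converge in probability to positive definite limits, and construct a cycle from these limits. By continuity of the spectral radius, its rate on the sample converges in probability to the rate computed from the limits.

To decide when Proposition 1(ii) applies, we need to know what all $S$ steps together can do.

**Observation 5** *Let $z$ and $w$ be nonzero, and let $\varphi\in[0,\pi]$ be the angle between them.*

*(a) If $T_dz=w$ for a scheme or a degenerate scheme $d$, then $|w|\le|z|\cos^S(\varphi/S)$.*

*(b) If $|w|<|z|\cos^S(\varphi/S)$ and $\langle w,z\rangle\le0$, then $T_dz=w$ for some scheme $d$.*

*Proof:* (a) Put $z_0=z$ and $z_i=\Pi_iz_{i-1}$. Let $\varphi_i\in[0,\pi/2)$ be the angle between $z_{i-1}$ and $z_i$. Then $|w|=|z|\prod\cos\varphi_i$ and $\sum\varphi_i\ge\varphi$. The claim follows because $\log\cos$ is concave and decreasing on $[0,\pi/2)$.

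(b) For $y\neq0$ let $\psi(y)$ be the angle between $y$ and $w$, and let $\mathcal S(y)$ be the sphere with diameter $[0,y]$. Call $y$ *$k$-admissible* if
$$|w|<|y|\cos^k(\psi(y)/k).$$
This is an open condition, and $z_0=z$ is $S$-admissible.

Let $y$ be $k$-admissible with $k\ge3$. Turn the line through $y$ towards $w$ by the angle $\psi(y)/k$, and project $y$ onto the new line. The result is a $(k-1)$-admissible point of $\mathcal S(y)$. Such points thus form a nonempty relatively open subset of the sphere, and this subset lies in no proper affine subspace. Since $S\le p$, we can choose $z_1,\dots,z_{S-2}$ successively so that $z_i\in\mathcal S(z_{i-1})$ is $(S-i)$-admissible and $w,z_0,\dots,z_i$ are affinely independent.

On $\mathcal S(z_{S-2})$ the function $y\mapsto\langle y,w\rangle/|w|$ takes the value $0$, and its maximum is $|z_{S-2}|\cos^2(\psi(z_{S-2})/2)>|w|$. So the hyperplane $H=\{y:\langle y,w\rangle=|w|^2\}$ cuts this sphere in a set whose affine hull is $H$. The affine hull $F$ of $w,z_0,\dots,z_{S-2}$ has dimension $S-1\le p-1$ and contains $z_0\notin H$. Hence $F$ does not contain $H$. Choose $z_{S-1}\in H\cap\mathcal S(z_{S-2})$ outside $F$, and put $z_S=w$.

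The vectors $u_i=z_{i-1}-z_i$, $i=1,\dots,S$, are now linearly independent, and $u_i\perp z_i$. Let $U$ be their span. None of $z_1,\dots,z_S$ is orthogonal to $U$. Indeed, $\langle z_i,u_{i+1}\rangle=|u_{i+1}|^2>0$ for $i<S$, and $\langle w,z-w\rangle<0$. Therefore each $z_i^\perp$ maps onto the quotient $\mathbb R^p/U$.

Take a basis of this quotient, allot $m_i-1$ of its elements to the $i$-th step, and represent them by vectors in $z_i^\perp$. Let $V_i$ be the span of these vectors and $u_i$. This is a scheme, and $\Pi_iz_{i-1}=z_i$ for every $i$. ∎

Put $\kappa=\infty$ if $r_1=0$. Otherwise let $\varphi(x)$ be the angle between $Ax$ and $-Rx$, and put
$$\kappa=\max_{x\ne0}\ \frac{|Ax|}{|Rx|}\,\cos^S\frac{\varphi(x)}S .\tag{8}$$
This number depends only on $S$ and $r_1,\dots,r_p$. It does not depend on the dimensions $m_i$.

**Proposition 2**

*(i) If $\kappa>1$, then $J_d$ is singular for some scheme $d$, and there is a quadratically convergent cycle of length at most $16p/s$.*

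*(ii) If $\kappa<1$, there are $b>0$ and a neighbourhood of $\lambda^*$ in which every ECM iteration, with any scheme, satisfies $\|x_{t+1}\|\ge b\|x_t\|$. No rule for choosing the schemes then gives superlinear convergence.*

*(iii) $r_{CYC}=0$ if and only if $\kappa\ge1$.*

*Proof:* If $r_1=0$, an orthogonal scheme has the singular matrix rate $R$, and Proposition 1(ii) applies. So let $r_1>0$. The equation $J_dx=0$ says that $T_dz=w$, where $z=Ax$ and $w=-Rx$. Note that $\langle w,z\rangle=-\langle x,RAx\rangle\le0$.

If $\kappa>1$, apply Observation 5(b) at a maximizer in (8), and then Proposition 1(ii). This proves (i).

If $\kappa<1$, Observation 5(a) shows that $J_d$ is nonsingular for all schemes and degenerate schemes. By compactness the smallest singular values of these matrices are bounded away from zero. This gives $r_{CYC}>0$, and together with (1) it gives (ii).

Finally let $\kappa=1$, and let $x$ be a maximizer in (8). In a plane containing $z$ and $w$, project $z_0=z$ successively onto the lines obtained by turning $z$ towards $w$ through the angles $i\varphi(x)/S$, $i=1,\dots,S$. This gives nonzero vectors $z_1,\dots,z_S$ with $z_S=w$. Let $V_i$ be any $m_i$-dimensional subspace of $z_i^\perp$ containing $z_{i-1}-z_i$. The resulting scheme, which may be degenerate, has $J_dx=0$. Since schemes are dense, $r_{CYC}=0$. ∎

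Write
$$c_S=\cos^S(\pi/S),$$
so that $c_2=0$, $c_3=1/8$, $c_4=1/4$ and $c_S\to1$. If $r_1>0$, an eigenvector for $r_1$ in (8) gives
$$\kappa\ge c_S(1-r_1)/r_1 .\tag{9}$$
So quadratic convergence is possible whenever $r_1<c_S/(1+c_S)$, however large the other fractions are. This threshold is $1/9$ for three CM-steps and $1/5$ for four, and it tends to $1/2$.

The cycles constructed above have length of order $1/s$. The next result shows that they cannot be much shorter.

**Proposition 3** *Let $\tau=\frac1p\sum_{i=1}^p\frac{r_i+1/S}{1-r_i}$. A cycle of length $N$ and rate $r$ satisfies*
$$r^N\ge\frac{\tau-N}{\tau+N}.\tag{10}$$
*If its matrix rate is zero, then $N\ge(r_p+1/S)/s$.*

*Proof:* We may assume $\rho(W)<1$. Add the inequalities (2) over the cycle, and use Cauchy–Schwarz for the quadratic form on their right side. With $\Delta=x-Wx$ this gives
$$\langle\Delta,A(x+Wx)\rangle=\|x\|^2-\|Wx\|^2\ge\frac1N\Big(\langle\Delta,R\Delta\rangle+\frac1S|\Delta|^2\Big).$$
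Here $x+Wx=C\Delta$ with $C=(I+W)(I-W)^{-1}$, and $\Delta$ can be any vector. Let $\Delta$ run through an orthonormal basis $v_1,\dots,v_p$ of eigenvectors of $R$. Then
$$\langle v_i,Cv_i\rangle\ge\frac{r_i+1/S}{N(1-r_i)} .$$
If $W=0$, then $C=I$, and $i=p$ gives the last claim. In general, summing over $i$ gives
$$\frac{p\tau}N\le\operatorname{tr}C\le p\,\frac{1+\rho(W)}{1-\rho(W)},$$
which is (10). ∎

For $0\le u\le1/2$ we have $(1+u)/(1-u)\le9^u$, by convexity of the logarithm of the left side. So if $N\le\tau/2$, then (10) gives $1-r\le(\log9)/\tau$. Since $\tau\ge r_p/(ps)$, a cycle of length at most $r_p/(2ps)$ has at most $(p\log 9)/r_p$ times the speed of EM. For fixed $p$ and $s\to0$, an unbounded gain therefore requires a length of order at least $1/s$.

So far the search directions have been built from the information matrices at $\lambda^*$, which are not known in advance. We now compute them from the current iterate. This also improves the rate, because only the actual error has to be turned.

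The algorithm runs in stages. At the point $\lambda$ where a stage begins, evaluate the three information matrices. A hat marks any quantity computed from them in place of the matrices at $\lambda^*$. The algebraic results above apply to these quantities as well. Put
$$\hat x=-I_{OBS}(\lambda)^{-1}D^{10}Q(\lambda\mid\lambda),\qquad\hat e=(\hat x^TI_{OBS}(\lambda)\,\hat x)^{1/2}.$$
Near $\lambda^*$ we have $\hat e<1$, and $\hat e=0$ only at $\lambda^*$, where we stop. A stage has three parts.

1. Choose a scheme $d$, a vector $v\ne0$ and a number $\mu\in[0,1)$ with $\hat J_dv=\mu v$, as follows. If $\hat\kappa>1$, take $\mu=0$, which Proposition 2(i) allows. Otherwise let $v$ be an eigenvector of $\hat R$ for $\hat r_1$, and take
$$\mu=\hat r_1-(1-\hat e)\,c_S(1-\hat r_1).$$
This is nonnegative by (9). For $S=2$ an orthogonal scheme has this eigenvalue. For $S\ge3$ use Observation 5(b) with $z=(1-\hat r_1)v$ and $w=-(1-\hat e)c_Sz$.
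2. By Observation 3, find $L\le15/\hat s$ schemes whose estimated matrix rates carry $\hat x$ to a multiple of $v$. Run one ECM iteration with each of them.
3. Run $n$ ECM iterations with $d$, where $n$ is the least positive integer with $\mu^n\le\hat e$.

**Proposition 4**

*(i) Started sufficiently near $\lambda^*$, this algorithm converges to $\lambda^*$, and*
$$\limsup_{t\to\infty}\|x_t\|^{1/t}\le\big(1-(1+c_S)(1-r_1)\big)_+\le r_1 .\tag{11}$$

*(ii) If in addition $\kappa>1$, each stage has at most $16/s+2$ iterations and reduces an error of size $e$ to $O(e^2)$.*

*(iii) Every ECM iteration near $\lambda^*$, however its scheme is chosen, satisfies*
$$\|x_{t+1}\|\ge\big(1-(1+c_{S+1})(1-r_1)\big)\|x_t\|-O(\|x_t\|^2).\tag{12}$$

*Proof:* Consider one stage, of length $\ell=L+n$. Number its errors $x_0,\dots,x_\ell$ and put $e=\|x_0\|$. The information matrices are Lipschitz near $\lambda^*$. Hence $\hat x=x_0+O(e^2)$ and $\hat r_i=r_i+O(e)$, and $\hat J_d=J_d+O(e)$ uniformly in $d$. The estimated norm differs from $\|\cdot\|$ by a factor $1+O(e)$. For small $e$ it follows that
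$$L\le16/s,\qquad e/2\le\hat e\le2e,\qquad\mu\le\mu^*+O(e),$$
where $\mu^*$ is the middle term of (11).

Fix $\mu^*<\theta_0<\theta<1$, and write $\theta=\theta_0^{\,a}$ with $0<a<1$. For small $e$ we have $\mu\le\theta_0$, so the choice of $n$ gives $\theta_0^{\,n-1}>\hat e$. Therefore
$$\ell=O(\log(1/e)),\qquad\theta^{\ell}\ge\theta^{1+16/s}(e/2)^a .\tag{13}$$

Let $J_i$ and $\hat J_i$ be the true and the estimated matrix rate of the $i$-th iteration in the stage. Put $y_0=\hat x$ and $y_i=\hat J_iy_{i-1}$. Observation 1, applied to the estimated matrices, gives $\|y_i\|\le2e$. By construction $y_{L+j}=\mu^jy_L$ for $1\le j\le n$. In particular $\|y_\ell\|\le4e^2$.

As long as $\|x_{i-1}\|\le3e$, formula (1) gives
$$x_i-y_i=J_i(x_{i-1}-y_{i-1})+(J_i-\hat J_i)y_{i-1}+O(e^2).$$
Since $\|J_i\|\le1$, induction yields
$$\|x_i-y_i\|\le K(i+1)e^2,\qquad i=0,\dots,\ell,\tag{14}$$
with a constant $K$. The condition $\|x_i\|\le3e$ is maintained in the induction, because $(\ell+1)e\to0$ by (13).

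In fact (13) gives $(\ell+1)e=o(\theta^\ell)$. So for all sufficiently small $e$,
$$\|x_i\|\le(2\theta^{-16/s}+1)\,\theta^ie\quad(0\le i\le\ell),\qquad\|x_\ell\|\le\theta^\ell e .$$
Applying this stage after stage, with one fixed $\theta$, proves convergence. For any other $\theta\in(\mu^*,1)$ the same bounds then hold from some stage onwards. This proves (i).

If $\kappa>1$ and $r_1>0$, then $\hat\kappa>1$ near $\lambda^*$ by continuity, so $n=1$. If $r_1=0$, then $\mu=O(e)$, so $n\le2$. In both cases (14) and $\|y_\ell\|\le4e^2$ give (ii).

For (iii), suppose that $T_dz\neq0$ makes an angle $\varphi>\pi/2$ with $z$. Observation 5(a) and the concavity of $\log\cos$ give
$$-\langle T_dz,z\rangle\le|z|^2\cos^S(\varphi/S)\cos(\pi-\varphi)\le c_{S+1}|z|^2 .$$
The outer inequality is trivial in all other cases. Take $z=Ax$ and use $|Ax|^2\le(1-r_1)\|x\|^2$. Then
$$\|J_dx\|\,\|x\|\ge\langle J_dx,Ax\rangle=\|x\|^2-|Ax|^2+\langle T_dAx,Ax\rangle\ge\big(1-(1+c_{S+1})(1-r_1)\big)\|x\|^2 .$$
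Together with (1) this proves (12). ∎

The best speed of ECM therefore lies between $(1+c_S)(1-r_1)$ and $(1+c_{S+1})(1-r_1)$, both truncated at one. The two factors are $1$ and $9/8$ for two CM-steps, and both tend to $2$ as $S$ grows. So the speed that ECM can reach is governed by the smallest fraction of missing information, whereas the speed of EM is governed by the largest.

## 4 Examples

The first example shows the size of the gain. The second describes a class of models where quadratic convergence is possible, and the third writes out a cycle. All numbers are computed from the formulas above.

**Example 1: Two parameters.**

For $p=S=2$, formula (6) gives $r_{CYC}$ exactly. Table 1 compares the rates when EM is slow.

*Table 1: Rates per iteration when $r_2=0.99$.*

| $r_1$ | EM, and the ECM of SS | infimum over cycles | upper bound from Proposition 4 |
|---|---|---|---|
| 0.8 | 0.99 | 0.878 | 0.8 |
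| 0.5 | 0.99 | 0.660 | 0.5 |
| 0.2 | 0.99 | 0.316 | 0.2 |
| 0.1 | 0.99 | 0 | 0 |

In the last row, the vector with eigenvector coordinates $(6,1)$ gives $\kappa>1.1$ in (8). Convergence can then be made superlinear, although information is missing in every direction.

**Example 2: Exponential families with one observed statistic.**

Suppose that, up to a term free of $\lambda$,
$$L_{COM}(\lambda)=\psi(\lambda)^Tt(Y_{COM})-k(\lambda),$$
where $t$ has $p$ components and $D\psi$ is invertible. Then
$$I_{MIS}=D\psi^T\operatorname{Var}(t\mid Y_{OBS};\lambda^*)\,D\psi .$$
If some nontrivial linear combination of the components of $t$ is a function of $Y_{OBS}$, this matrix is singular. Hence $r_1=0$, and Propositions 2(i) and 4(ii) apply at every maximum that satisfies the assumptions of section 2.

One instance is a multivariate normal sample with unrestricted mean and covariance, in which one variable is never missing. Another is a finite normal mixture with unrestricted weights, means and variances. There the sums of the observations within the components are sufficient statistics, and they add up to the observed total.

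**Example 3: A cycle of length five.**

Let the complete data be a sample from $N_2(\lambda,I)$, and let the second coordinate be missing for half of the units. Then $I_{COM}$ is a multiple of the identity and $R=\operatorname{diag}(0,1/2)$. Since $Q$ is quadratic, (1) holds without remainder. Consider three schemes.

| scheme | first search vector | second search vector |
|---|---|---|
| $o$ | $(1,0)$ | $(0,1)$ |
| $a$ | $(1,-1)$ | $(0,1)$ |
| $b$ | $(0,1)$ | $(1,1)$ |

Their matrix rates are
$$J_o=\begin{pmatrix}0&0\\0&1/2\end{pmatrix},\qquad J_a=\begin{pmatrix}1/2&1/4\\0&1/2\end{pmatrix},\qquad J_b=\begin{pmatrix}1/2&0\\-1/2&1/2\end{pmatrix}.$$
Each of them has the rate $1/2$ of EM when used alone. Used in the order $o,a,b,b,o$, they move an arbitrary error $(\xi,\zeta)$ through
$$\Big(0,\frac\zeta2\Big),\quad\Big(\frac\zeta8,\frac\zeta4\Big),\quad\Big(\frac\zeta{16},\frac\zeta{16}\Big),\quad\Big(\frac\zeta{32},0\Big),\quad(0,0).$$
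This ECM-algorithm finds the maximum likelihood estimate exactly in five iterations from any starting point. EM never reaches it unless $\zeta=0$.

## 5 Implications for ECME

In the ECME-algorithm of Liu and Rubin (1994), some steps maximize $L_{OBS}$ instead of $Q$. He and Liu (2012) point out that such a step removes the eigenvalues of $R$ whose eigenvectors lie in its search space. This gives a useful comparison with Proposition 3.

Let only the last step use $L_{OBS}$, and let each $V_i$ be spanned by members of an orthonormal basis of eigenvectors of $R$. These vectors are orthogonal with respect to both $I_{COM}$ and $I_{OBS}$, so the matrix rate is diagonal in this basis. Its entry is $0$ for an eigenvector in $V_S$, and it is the corresponding $r_i$ for the others. If every eigenvector takes a turn in $V_S$, we get a cycle of length $\lceil p/m_S\rceil$ with matrix rate zero, whatever the fractions are.

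Thus neither the obstruction $\kappa<1$ nor the lower bound on the length carries over to ECME. Both come from maximizing only $Q$. When $\kappa>1$, steps on $L_{OBS}$ can shorten the cycle, but they are not needed for superlinear convergence.

## 6 Concluding remarks

Orthogonal search directions make ECM match EM. With directions that change between iterations, the same number of CM-steps, of the same dimensions and on the same $Q$-function, does better whenever the fractions of missing information are unequal. The relevant fraction is then the geometric mean or the smallest one. If $\kappa>1$ the convergence can be made superlinear. The likelihood never decreases, although it is never evaluated and no step length is monitored.

The results are local, and they count iterations and not computing time. CM-steps that have closed forms in the original coordinates may lose them. Our constructions need $I_{OBS}$ as well as $I_{COM}$, and we do not claim that they outperform a Newton method that uses the same matrices. By Proposition 3, a fast cycle in fixed dimension takes about as long as EM needs to reduce its error by a constant factor, so the benefit is greatest when high accuracy is wanted.

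Three questions are left open. One is the exact best rate between the bounds (11) and (12). Another is whether superlinear convergence is always possible when $\kappa=1$. The last is the true dependence of $K(p,\eta)$ on $p$, for which our proof gives a bound that grows very quickly.

## References

Bochi, J. and Morris, I. D. (2015). Continuity properties of the lower spectral radius. *Proc. London Math. Soc.* 110, 477–509. arXiv:1309.0319.

Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. R. Statist. Soc. B* 39, 1–38.

He, Y. and Liu, C. (2012). The dynamic 'expectation–conditional maximization either' algorithm. *J. R. Statist. Soc. B* 74, 313–336. arXiv:1004.0524.

Jamshidian, M. and Jennrich, R. I. (1993). Conjugate gradient acceleration of the EM algorithm. *J. Amer. Statist. Assoc.* 88, 221–228.

Jeong, H., Kong, M., Needell, D., Swartworth, W. and Ward, R. (2023). Nearly optimal bounds for cyclic forgetting. *Advances in Neural Information Processing Systems* 36.

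Jungers, R. M. and Mason, P. (2017). On feedback stabilization of linear switched systems via switching signal control. *SIAM J. Control Optim.* 55, 1179–1198. arXiv:1601.08141.

Lange, K. (1995). A quasi-Newton acceleration of the EM algorithm. *Statistica Sinica* 5, 1–18.

Liu, C. and Rubin, D. B. (1994). The ECME algorithm: a simple extension of EM and ECM with faster monotone convergence. *Biometrika* 81, 633–648.

Meng, X.-L. (1994). On the rate of convergence of the ECM algorithm. *Ann. Statist.* 22, 326–339.

Meng, X.-L. and Rubin, D. B. (1993). Maximum likelihood estimation via the ECM algorithm: a general framework. *Biometrika* 80, 267–278.

Meng, X.-L. and van Dyk, D. A. (1997). The EM algorithm: an old folk-song sung to a fast new tune. *J. R. Statist. Soc. B* 59, 511–567.

Sexton, J. and Swensen, A. R. (1999). ECM-algorithms that converge at the rate of EM. Discussion Paper 244, Statistics Norway.

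Sexton, J. and Swensen, A. R. (2000). ECM algorithms that converge at the rate of EM. *Biometrika* 87, 651–662.

van Dyk, D. A. and Meng, X.-L. (1997). On the orderings and groupings of conditional maximizations within ECM-type algorithms. *J. Comput. Graph. Statist.* 6, 202–223.
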